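# Sparsity Order Estimation from Overlapping Blocks: The Noise Edge of Hankel and Toeplitz Matrices Is Poisson

Claude

*Autonomous unpublished manuscript*

***Abstract*—The sparsity order of a signal can be estimated from one compressed observation vector by arranging overlapping blocks of it into a matrix and counting its large singular values. Overlap repeats noise samples, so thresholds for independent entries do not apply. We determine the limit law of the largest singular values in this setting. Those due to noise form a Poisson process, the largest has Gumbel fluctuations, and signal components separate from them at a sharp threshold. This holds for all independent noise with a bounded moment of order above two, and for nearly square matrices whenever the block advance is $o(\ln m/\ln\ln m)$, where $m$ is the number of measurements. We obtain an order estimator with a prescribed asymptotic error probability and no training stage. The same proof settles the conjecture of Sen and Virág on the top of the spectrum of a random symmetric Toeplitz matrix, with the amendment that every Poisson point occurs twice.**

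## I. Introduction

In compressive sensing, a sparse vector is observed through a small number of linear measurements. Its number of non-zero entries, the sparsity order, determines how many measurements are needed and when a reconstruction algorithm should stop. Usually it is unknown.

Semper, Römer, Hotz and Del Galdo [1] characterized the sensing matrices for which this order equals the rank of a matrix built from blocks of a single observation vector. Maximal overlap of the blocks gives the Hankel matrix of spatial smoothing and single-snapshot MUSIC [2]. In noise, any such method must decide which singular values belong to the signal. This requires the distribution of the largest ones that do not.

### A. Related Work

It is shown in [1] that the rearranged noise $\mathbf N$ is white in the sense that $\mathbb E\,\mathbf N\mathbf N^{\mathrm H}$ is a multiple of the identity. Order selection methods for white noise are then applied, with a threshold obtained by training. Without overlap the entries of $\mathbf N$ are independent, and tests can be calibrated by the Tracy–Widom law [3], [4]. For Hankel noise, analytical thresholds have relied on upper bounds for the norm [5], [6].

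Bryc, Dembo and Jiang [7] found the limiting spectral distributions of random Hankel and Toeplitz matrices. Meckes [8] showed that the norm of a $k\times k$ random Toeplitz matrix has order $\sqrt{k\ln k}$. Sen and Virág [9] proved that the top eigenvalue in the symmetric case is asymptotic to $0.8288\ldots\sqrt{2k\ln k}$, where the constant comes from an extremal problem in [10]. First-order results are also available for rectangular matrices [11] and for block-Hankel matrices with many blocks [12].

Sen and Virág conjectured that the top of the spectrum, shifted and rescaled, converges to a Poisson process with exponential intensity, so that the top eigenvalue has Gumbel fluctuations. Such laws are known for periodograms and circulant matrices [13], [14], whose eigenvalues are explicit. We know of no proof for Hankel or Toeplitz matrices, even with Gaussian entries.

### B. Contributions

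We prove the Poisson law for the matrices of [1], with or without a signal (Theorem II.1), and for symmetric Toeplitz matrices (Theorem II.2). Algorithm II.1 turns it into an order estimator.

As in [9], we view the noise as a random Fourier multiplier between two time windows. Sharp windows couple distant frequencies, and this coupling must be controlled on the scale of the fluctuations. We enclose the matrix between two band matrices that use the same smooth window on circles of slightly different lengths. Their local distributions are identical, which makes the enclosure accurate enough. Ehrhard's inequality then gives the Gumbel shape without a precise tail expansion, and a Frobenius norm estimate excludes local clusters.

The remaining tools are standard: IMS localization [15], long and short blocks from extreme value theory [16], and Lindeberg replacement with a smoothed maximum [17].

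### C. Notation

Singular values $\sigma_i$ and eigenvalues $\lambda_i$ are listed in decreasing order. We write $\|\cdot\|$ for the Euclidean or operator norm, $*$ for linear convolution, and $\Phi$ for the standard normal distribution function. Limits refer to $m\to\infty$. The symbol $\Rightarrow$ denotes convergence in distribution, and "w.h.p." means with probability tending to one. We put $L=\ln m$.

## II. Sparsity Order Estimation in Structured Noise

### A. Data model

Cut $\mathbf b=\mathbf A\mathbf x+\mathbf n\in\mathbb C^m$ into $k$ blocks of length $\ell$ that advance by $p\le\ell$ samples, so that $m=\ell+p(k-1)$. With the blocks as columns we obtain
$$\hat{\mathbf B}=\mathbf B+\mathbf N\in\mathbb C^{\ell\times k},\qquad N_{a,i}=n_{a+p(i-1)}.$$
For the designs of [1], the rank of $\mathbf B$ is the sparsity order. We allow any deterministic $\mathbf B$ of bounded rank.

The noise samples are independent, with
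$$\mathbb E\,n_t=0,\qquad \mathbb E|n_t|^2=1,\qquad \mathbb E|n_t|^\gamma\le C$$
for constants $\gamma>2$ and $C$. They are either proper complex ($\mathbb E\,n_t^2=0$), in which case we set $\nu=1$, or real, in which case $\nu=2$.

Let $q=\lceil\ell/p\rceil$ and $h=\min(k,q)$. Each sample occurs at most $h$ times in $\mathbf N$. The scale of the problem is
$$\kappa=\max\{\|\mathbf u*\mathbf v\|:\ \mathbf u\in\mathbb C^q,\ \mathbf v\in\mathbb C^k,\ \|\mathbf u\|=\|\mathbf v\|=1\}.$$
Constant vectors of length $h$ and Young's inequality give, respectively,
$$\tfrac23h\le\kappa^2\le h. \tag{1}$$
We assume that the overlap is strong:
$$\rho:=\frac{k+\ell}{h}=o\!\left(\frac{L}{\ln L}\right). \tag{2}$$
For the choice $k\approx\ell$ recommended in [1], this means $p=o(\ln m/\ln\ln m)$.

### B. The limit law

Let $E_1,E_2,\dots$ be independent standard exponential variables, and put $\xi_i=-\ln(E_1+\dots+E_i)$. These are the points, in decreasing order, of a Poisson process with intensity $e^{-x}dx$. In particular, $\mathbb P(\xi_1\le x)=\exp(-e^{-x})$.

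**Theorem II.1.** *Assume (2). There are numbers $a_m=(1+o(1))\ln m$, depending only on $k,\ell,p,\nu$, with the following property. Fix $\delta\in(0,1)$ and integers $0\le K\le\bar K$. Let $\mathbf B$ have rank at most $\bar K$ and satisfy*
$$\sigma_K(\mathbf B)\ge(1+\delta)\kappa\sqrt L,\qquad \sigma_{K+1}(\mathbf B)\le(1-\delta)\kappa\sqrt L, \tag{3}$$
*where the first condition is void for $K=0$. Then, for every fixed $r$,*
$$\left(\frac{\sigma_{K+i}^2(\hat{\mathbf B})}{\kappa^2}-a_m\right)_{i\le r}\Rightarrow\big(\xi_{\lceil i/\nu\rceil}\big)_{i\le r}.$$
*If $K\ge1$, then $\sigma_K(\hat{\mathbf B})\ge(1+\delta/2)\kappa\sqrt L$ w.h.p.*

Thus components above $\kappa\sqrt{\ln m}$ separate from the noise, while components below it leave the limit law unchanged. With real noise, spurious components appear in pairs. The case of real noise, $\mathbf B=0$, $p=1$ and $k=\ell$ gives Gumbel fluctuations for the norm of the classical random Hankel matrix.

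**Theorem II.2.** *Let $\mathbf T=(n_{|a-i|})_{a,i=1}^k$ have real entries satisfying the above assumptions, and define $\kappa$ with $q=k$. There are numbers $a'_k=(1+o(1))\ln k$, independent of the entry distributions, such that for every fixed $r$,*
$$\left(\frac{\lambda_i^2(\mathbf T)}{2\kappa^2}-a_k'\right)_{i\le r}\Rightarrow\big(\xi_{\lceil i/2\rceil}\big)_{i\le r}.$$
*These eigenvalues are positive w.h.p.*

Both theorems are proved in Section III. Comparison with [9] shows that $\kappa^2/k\to0.6869\ldots$ when $q=k$.

**Remark 1.** Condition (2) is sharp up to the factor $\ln L$ for a limit at this location. A single row or column gives $\sigma_1^2(\mathbf N)\ge(1-o(1))\rho\kappa^2/2$ w.h.p., so Theorem II.1 fails for $\rho\ge3L$. Under (2), on the other hand, the edge $\sqrt k+\sqrt\ell$ for independent entries is $o(\kappa\sqrt L)$. A threshold placed there is exceeded by an unbounded number of noise singular values.

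### C. Estimation without training

The constant $a_m$ is defined below as a quantile, and we do not obtain it in closed form. It cancels in differences of squared singular values. We therefore use gaps, as is done for factor models in [18].

**Algorithm II.1** (Gap estimator).

INPUT: the matrix $\hat{\mathbf B}$, scaled to unit noise variance, a bound $\bar K$, and a level $\alpha\in(0,1)$.

OUTPUT: an estimate $\hat K$.

PROCEDURE:

1. Set $x=\ln(1+1/\alpha)$.
2. Return the largest $j\le\bar K$ with $\sigma_j^2(\hat{\mathbf B})-\sigma_{j+1}^2(\hat{\mathbf B})>x\kappa^2$, or $0$ if there is none.

**Corollary II.1.** *Under the assumptions of Theorem II.1,*
$$\mathbb P(\hat K=K)\to\prod_{i=1}^{\lfloor(\bar K-K)/\nu\rfloor}(1-e^{-ix})\ \ge\ 1-\alpha .$$

*Proof.* If $K\ge1$, the gap at $j=K$, divided by $\kappa^2$, tends to infinity in probability. The rescaled gap at $j=K+\nu i$ converges to $\xi_i-\xi_{i+1}$, and the other gaps beyond $K$ converge to zero.

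The ratios $(E_1+\dots+E_i)/(E_1+\dots+E_{i+1})$ are independent Beta$(i,1)$ variables. Hence the differences $\xi_i-\xi_{i+1}$ are independent exponential variables with rates $i$. Finally, $\sum_{i\ge1}e^{-ix}=\alpha$. ∎

By (1), the asymptotic guarantee $1-\alpha$ persists if the algorithm uses $h$ in place of $\kappa^2$.

**Remark 2.** Consider one component of amplitude $x_1$ in a design of [1] with unit-norm columns and Vandermonde nodes on the unit circle. Then $\sigma_1^2(\mathbf B)=(1+o(1))|x_1|^2k\ell/m$, so the threshold (3) lies at
$$|x_1|^2=\Gamma\ln m,\qquad \Gamma=\frac{\kappa^2m}{k\ell}.$$
Take $k=\ell$. For $p=1$ we get $\Gamma\to1.373\ldots$, whereas (1) gives $\Gamma\le1+1/p+o(1)$ in general. Every fixed $p\ge3$ therefore has a lower threshold than maximal overlap. This comparison is asymptotic and makes no claim about the size $m=121$ simulated in [1].

## III. Analysis of the Noise Edge

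We treat both theorems together. In *case H* (Theorem II.1), put
$$\mathbf Z=\frac1\kappa\begin{pmatrix}0&\mathbf N\\ \mathbf N^{\mathrm H}&0\end{pmatrix},\qquad \mathbf S=\frac1\kappa\begin{pmatrix}0&\mathbf B\\ \mathbf B^{\mathrm H}&0\end{pmatrix},\qquad s^2=\tfrac12 .$$
In *case T* (Theorem II.2), put $\mathbf Z=\mathbf T/\kappa$, $\mathbf S=0$ and $s^2=1$, with $m=\ell=k$, $p=1$, $\nu=2$, $K=0$ and $\delta=1/2$.

We shall find $\tau=(1+o(1))s\sqrt{2L}$ such that
$$\left(\frac{\tau}{s^2}\big(\lambda_{K+i}(\mathbf S+\mathbf Z)-\tau\big)\right)_{i\le r}\Rightarrow(\xi_{\lceil i/\nu\rceil})_{i\le r}. \tag{4}$$
Squaring gives both limit laws, with centering $\tau^2/(2s^2)$.

We record two consequences of (2). Since $m\le k\ell\le\rho^2h^2$, we have $h\to\infty$. Then $\ell>p(h-1)$ gives $p\le2\rho$, and $m\le p(k+\ell)\le2\rho^2h$ gives $h=m^{1-o(1)}$.

The noise is Gaussian until Section III-E.

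### A. Tails of Gaussian maxima

We use three published inequalities.

- *Ehrhard's inequality* [19]. If $G$ is standard Gaussian measure, then $\Phi^{-1}(G(\cdot))$ is concave under Minkowski combinations of convex sets.
- *Gaussian isoperimetry* [20]. If $Y$ is a $v$-Lipschitz function of a standard Gaussian vector and has median $\mu$, then $\mathbb P(Y\le\mu+vu)\ge\Phi(u)$ for $u\ge0$.
- *The matrix Gaussian bound* [21]. A centered Hermitian $n\times n$ matrix with jointly Gaussian entries satisfies $\mathbb E\|\mathbf X\|\le(2\|\mathbb E\mathbf X^2\|\ln 2n)^{1/2}$.

The next lemma is a classical consequence of the first two; compare [20].

**Lemma III.1.** *Let $Y$ be the maximum of a compact family of real linear forms in a standard Gaussian vector. Let $v^2>0$ be their largest variance, let $\mu$ be a median of $Y$, and put $\psi(t)=\Phi^{-1}(\mathbb P(Y\le t))$. For $\mu<t<t'$,*
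$$\frac{t-\mu}{v}\le\psi(t)\le\frac tv,\qquad \frac1v\le\frac{\psi(t')-\psi(t)}{t'-t}\le\frac{t}{v(t-\mu)}.$$

*Proof.* The first two bounds follow from isoperimetry and from considering one form of variance $v^2$. Since $Y$ is convex, Ehrhard's inequality makes $\psi$ concave. A slope below $1/v$ would then contradict the lower bound at infinity. Concavity also bounds the slope by $(\psi(t)-\psi(\mu))/(t-\mu)$, and $\psi(\mu)\ge0$. ∎

### B. Two band matrices with the same local law

**Circulant embedding.** Put $M_0=4(k+q)$ and $\eta=L^{-2}$. Let $M_\pm$ be odd integers within $2$ of $(1\pm\eta)M_0$. We make the following construction for each $M\in\{M_-,M_+\}$.

In case H, group the rows of $\mathbf N$ by their residue modulo $p$ and reverse the columns. This produces $p$ independent Toeplitz matrices, each with $q$ or $q-1$ rows. Index their rows and columns by intervals centered at zero, up to rounding. Extend each to a circulant on $\mathbb Z_M$ by adding independent samples.

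In the Fourier basis these circulants are diagonal. Write their $p$ eigenvalues at frequency $j$ as $\sqrt M\,\mathbf d_j$, and set
$$\mathbf D_j=\frac{\sqrt{M_0}}\kappa\begin{pmatrix}0&\mathbf d_j\\ \mathbf d_j^{\mathrm H}&0\end{pmatrix}.$$
For $\nu=1$, the $\mathbf d_j$ are independent standard complex Gaussian vectors. For $\nu=2$, this holds for $0<j<M/2$, and $\mathbf d_{-j}=\overline{\mathbf d_j}$.

In case T, first give $n_0$ variance $2$. This shifts the eigenvalues of $\mathbf Z$ by $O_{\mathbb P}(1/\kappa)$, which is negligible in (4). Extend $\mathbf T$ to a symmetric circulant with eigenvalues $\sqrt M d_j$. Orthogonality of the cosines gives $\mathbb E\,d_id_j=1_{i=j}+1_{i=-j}$. Thus the $d_j$ with $0<j<M/2$ are independent standard real Gaussians, and $d_{-j}=d_j$. Set $\mathbf D_j=\sqrt{M_0}\,d_j/\kappa$.

In both cases, let $\mathbf D=\bigoplus_j\mathbf D_j$. It acts on functions on $\mathbb Z_M$ with $p+1$ components in case H and one component in case T. Let $\mathbf P$ restrict each component $e$ to its time interval, whose length is within $1$ of a number $\ell_e\in\{q,k\}$. On the range of $\mathbf P$,
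$$\mathbf Z=\sqrt{M/M_0}\;\mathbf P\mathbf D\mathbf P.$$
For large $m$ we have $M_0/\kappa^2\le6\rho\le L$, and $\max_j\|\mathbf d_j\|=O(\sqrt L)$ w.h.p. Therefore, w.h.p.,
$$\|\mathbf D\|=O(L),\qquad \|\mathbf Z-\mathbf P\mathbf D\mathbf P\|=O(1/L). \tag{5}$$
Errors of size $O(1/L)$ are negligible in (4).

**Smooth windows.** On $\mathbb R/\mathbb Z$, let $f_e$ be the convolution of the indicator of $[-\ell_e/(2M_0),\ell_e/(2M_0)]$ with the Fejér kernel of degree $\omega=\lceil L^6\rceil$. It is an even trigonometric polynomial with $0\le f_e\le1$. At distance $y$ from the endpoints, it differs from the indicator by $O(1/(\omega y))$.

Let $\mathbf W$ multiply component $e$ at time $t$ by $f_e(t/M)$. Since $\ell_e/M_0\ge1/L$, replacing $M_0$ by $M_\pm$ moves the rescaled endpoints of the time interval by at least a constant times $\eta/L$. For large $m$ it follows that
$$\|\mathbf W-\mathbf P\mathbf W\|\le\eta\ \text{ if }M=M_-,\qquad \|\mathbf P-\mathbf W\mathbf P\|\le\eta\ \text{ if }M=M_+. \tag{6}$$

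Define $\mathbf H=\mathbf W\mathbf D\mathbf W$. From now on, coordinates and supports refer to the Fourier basis. The blocks of $\mathbf W$ are $\operatorname{diag}(\hat f_e(i-j))$. They are real, even in $i-j$, and do not depend on $M$. The matrix $\mathbf H$ has bandwidth $2\omega$.

For a frequency interval $I$, the principal submatrix $\mathbf H_I$ depends only on the $\mathbf d_j$ within distance $\omega$ of $I$. For the intervals used below, this dependence is the same at every position and for both values of $M$. If $\nu=2$, then $\mathbf H_I$ and $\mathbf H_{-I}$ are complex conjugates after reflection, so they have the same spectrum.

**A cover of the frequencies.** Put $w_0=\lceil L^{11}\rceil$ and $w=w_0\lceil L\rceil$. Inside $(w,M/\nu-w)$, place as many *long* intervals of $w$ sites as possible, separated by gaps of $w_0$ sites. Their number is
$$J=(1+o(1))\frac{M_0}{\nu w}=m^{1-o(1)}.$$
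Cover each gap by a concentric *short* interval of $3w_0$ sites. If $\nu=2$, add the mirror images of all these intervals. Cover what remains by $O(1)$ *exceptional* intervals of $w$ sites, so that every site has distance at least $w_0/2$ from the complement of some interval of the cover.

**Lemma III.2.** *There are real functions $\chi_I$, supported on the intervals of the cover, such that $\sum_I\chi_I^2=1$ and, for large $m$ and every $\mathbf D$,*
$$\Big\|\mathbf H-\sum_I\chi_I\mathbf H\chi_I\Big\|\le\eta\|\mathbf D\|.$$

*Proof.* Put $\beta_I(j)=\min(1,\operatorname{dist}(j,I^c)/w_0)$ and $\chi_I=\beta_I/(\sum_{I'}\beta_{I'}^2)^{1/2}$. The denominator is at least $1/2$, and the cover has bounded multiplicity. Hence
$$\sum_I(\chi_I(i)-\chi_I(j))^2=O\big(\operatorname{dist}(i,j)^2/w_0^2\big).$$
The $(i,j)$ block of the difference in the lemma is $\mathbf H_{ij}$ times half this sum. Summing over the band bounds the norm by $O(\omega^3/w_0^2)\|\mathbf D\|=O(L^{-4})\|\mathbf D\|$. ∎

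### C. A single interval

The $J$ long intervals in $(w,M/\nu-w)$ give independent copies of one random variable $Y=\lambda_1(\mathbf H_I)$. Its law is the same for $M_-$ and $M_+$.

**Lemma III.3.**

i) *Uniformly over intervals of at most $w$ sites, $\mathbb E\|\mathbf H_I\|=o(\sqrt L)$. For each $\varepsilon>0$ there is $c>0$ with $\mathbb P(\|\mathbf H_I\|>\varepsilon\sqrt L)\le m^{-c}$ for large $m$.*

ii) *There is $\tau=(1+o(1))s\sqrt{2L}$, common to $M_-$ and $M_+$, such that $\tau_x=\tau+xs^2/\tau$ satisfies $J\,\mathbb P(Y>\tau_x)\to e^{-x}$ for every real $x$.*

iii) *For fixed $x$, w.h.p. every long interval has $\lambda_2(\mathbf H_I)\le\tau_x$, and every other interval of the cover has $\lambda_1(\mathbf H_I)\le\tau_x$.*

*Proof.* We first let $\mathbf d=(\mathbf d_j)$ range over deterministic arrays of Euclidean norm at most one. They are complex in case H and real in case T, with no mirror symmetry imposed. Then $\|\mathbf D\|\le\sqrt L$. We claim that, for $|I|=w$,
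$$\max_{\mathbf d}\lambda_1(\mathbf H_I)=1+o(1),\qquad \max_{\mathbf d}\frac{\lambda_1(\mathbf H_I)+\lambda_2(\mathbf H_I)}2\le\sqrt{\tfrac34}+o(1). \tag{7}$$

Consider first $\mathbf P\mathbf D\mathbf P$. For vectors supported on the time intervals, the unitary Fourier transform gives
$$\|\mathbf u*\mathbf v\|^2=M\sum_j|\hat u_j|^2|\hat v_j|^2.$$
In case H, maximizing $|\mathbf u^{\mathrm H}\mathbf N\mathbf v|$ over $\mathbf d$ therefore gives $(\sum_e\|\mathbf u_e*\mathbf v\|^2)^{1/2}$, where the $\mathbf u_e$ are the $p$ row groups of $\mathbf u$. Its maximum over unit vectors is $\kappa$. In case T, maximizing the quadratic form gives $\|\mathbf u*\mathbf u\|$. Its maximum is also $\kappa$, because $\|\mathbf u*\mathbf v\|^2\le\|\mathbf u*\mathbf u\|\|\mathbf v*\mathbf v\|$. Thus
$$\max_{\mathbf d}\lambda_1(\mathbf P\mathbf D\mathbf P)=\sqrt{M_0/M}.$$

The entries generating the circulants have total squared modulus $\|\mathbf d\|^2$, and each occurs at most $h$ times in $\mathbf N$ or $\mathbf T$. The squared Frobenius norm of that matrix is therefore at most $h$. By (1),
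$$\tfrac12(\lambda_1+\lambda_2)(\mathbf P\mathbf D\mathbf P)\le\sqrt{\frac{M_0}{M}\cdot\frac h{2\kappa^2}}\le\sqrt{\tfrac34}+o(1).$$

For $M=M_-$, (6) gives $\|\mathbf H-\mathbf W\mathbf P\mathbf D\mathbf P\mathbf W\|=o(1)$. Congruence by a contraction cannot increase the positive part of any ordered eigenvalue, so both upper bounds in (7) follow. For $M=M_+$, (6) gives $\|\mathbf P\mathbf D\mathbf P-\mathbf P\mathbf H\mathbf P\|=o(1)$. By Lemma III.2, some interval $I'$ of the cover then has $\max_{\mathbf d}\lambda_1(\mathbf H_{I'})\ge1-o(1)$. Translation and enlargement to $w$ sites complete the proof of (7).

i) Split $\mathbf D$ into its parts with $j>0$, $j<0$ and $j=0$, where $|j|<M/2$. Each part $\mathbf D'$ has independent centered blocks. The diagonal blocks of $\mathbf W^2$ are $\operatorname{diag}(\int f_e^2)\preceq\operatorname{diag}(\ell_e/M_0)$. Consequently
$$\|\mathbb E\,\mathbf D'\mathbf W^2\mathbf D'\|\le\frac{2\max(k,pq)}{\kappa^2}=O(\rho).$$
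The same bound holds for the second moment of any principal submatrix of $\mathbf W\mathbf D'\mathbf W$. Since $\mathbf H_I$ has dimension $L^{O(1)}$, the matrix Gaussian bound gives
$$\mathbb E\|\mathbf H_I\|=O(\sqrt{\rho\ln L})=o(\sqrt L).$$
By (7), applied to $\pm\mathbf d$, the norm is an $O(1)$-Lipschitz function of the underlying standard Gaussians. Isoperimetry gives the tail bound.

ii) A real linear form of norm one has variance $1/2$ in a standard complex Gaussian vector and variance $1$ in a real one. Thus (7) and i) show that Lemma III.1 applies to $Y$ with $v=s+o(1)$ and $\mu=o(\sqrt L)$. The function $\psi$ is continuous on $(\mu,\infty)$, so for large $m$ we can define $\tau$ by
$$\mathbb P(Y>\tau)=\nu w/M_0.$$
Then $a:=\psi(\tau)=(1+o(1))\sqrt{2L}$ and $\tau=(1+o(1))sa$. Because $\mu=o(\tau)$, the two slope bounds of Lemma III.1 agree asymptotically. Hence
$$\psi(\tau_x)=a+\frac{x+o(1)}a.$$
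The normal tail asymptotics now give $\mathbb P(Y>\tau_x)/\mathbb P(Y>\tau)\to e^{-x}$.

iii) The mean of the two top eigenvalues is a maximum of linear forms, indexed by orthonormal pairs. For a long interval, (7), i) and isoperimetry give
$$\mathbb P(\lambda_2(\mathbf H_I)>\tau_x)\le m^{-4/3+o(1)}.$$
A union bound covers all long intervals.

Let $\pi$ be the probability that a given short interval has $\lambda_1>\tau_x$. A long interval contains at least $L/5$ subintervals of $3w_0$ sites separated by $w_0$ sites, and their submatrices are independent. Thus $\mathbb P(Y>\tau_x)\ge1-(1-\pi)^{L/5}$, which gives $\pi=O(1/(JL))$. Another union bound applies. The exceptional intervals are covered by i). ∎

### D. Proof of (4) for Gaussian noise

Let $Y_1\ge Y_2\ge\cdots$ be the top eigenvalues of all long intervals, including mirror images. Independence and Lemma III.3 ii) give, for either value of $M$,
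$$\Big(\frac\tau{s^2}(Y_i-\tau)\Big)_{i\le r}\Rightarrow(\xi_{\lceil i/\nu\rceil})_{i\le r}. \tag{8}$$
By (5), it suffices to study $\mathbf X=\mathbf S+\mathbf P\mathbf D\mathbf P$ on the range of $\mathbf P$. Let $\mathbf\Pi$ project onto the range of $\mathbf S$, so that $\operatorname{tr}\mathbf\Pi=O(1)$. Let $\mathcal E$ be spanned by the top $K$ eigenvectors of $\mathbf S$.

**Upper bound.** Take $M=M_+$ and $t=\tau_x$. Call an interval of the cover *active* if $\lambda_1(\mathbf H_I)>\delta\sqrt L/2$, and let $\Omega$ be the union of the active intervals. By Lemma III.3 i), each site belongs to $\Omega$ with probability $O(m^{-c})$. Hence $\mathbb E\operatorname{tr}(\mathbf\Pi1_\Omega)=O(m^{-c})$, and $\|\mathbf\Pi1_\Omega\|\le\eta$ w.h.p.

Let $n(t)$ count the long intervals with $\lambda_1(\mathbf H_I)>t$, and let $\mathbf y_I$ be their unit top eigenvectors. Consider a unit vector $\mathbf z$ in the range of $\mathbf P$ that is orthogonal to $\mathcal E$ and to all these $\chi_I\mathbf y_I$. This imposes at most $K+n(t)$ linear conditions.

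By Lemma III.3 iii), w.h.p. all such $\mathbf z$ and all intervals satisfy $\langle\chi_I\mathbf z,\mathbf H\chi_I\mathbf z\rangle\le t\|\chi_I\mathbf z\|^2$. Put
$$\theta=\sum_{I\text{ not active}}\|\chi_I\mathbf z\|^2\ \ge\ \|1_{\Omega^c}\mathbf z\|^2 .$$
From (5), (6) and Lemma III.2,
$$\langle\mathbf z,\mathbf D\mathbf z\rangle\le(1-\theta)t+\theta\,\tfrac\delta2\sqrt L+O(1/L).$$
From (3) and $\mathbf z\perp\mathcal E$,
$$\langle\mathbf z,\mathbf S\mathbf z\rangle\le(1-\delta)\sqrt L\,\|\mathbf\Pi\mathbf z\|^2\le(1-\delta)\sqrt L\,(\sqrt\theta+\eta)^2.$$
Since $(1-\delta/2)\sqrt L\le t$ for large $m$, the sum is at most $t+O(1/L)$. The min-max principle gives, w.h.p.,
$$Y_i\le\tau_x\quad\Longrightarrow\quad\lambda_{K+i}(\mathbf X)\le\tau_x+O(1/L). \tag{9}$$

**Lower bound.** Take $M=M_-$. Enlarge each long interval $I$ by $\omega$ sites on both sides to obtain $I^+$. The enlarged intervals are disjoint, so only $O(\eta^{-2})=o(J)$ of them have $\|\mathbf\Pi1_{I^+}\|>\eta$.

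Let $I_1,\dots,I_r$ be the intervals that give $Y_1,\dots,Y_r$, with ties broken at random. The $J$ independent intervals are exchangeable. Hence, w.h.p., $\|\mathbf\Pi1_{I_i^+}\|\le\eta$ for all $i\le r$.

Let $\mathbf y_i$ be a unit top eigenvector of $\mathbf H_{I_i}$, and put $\mathbf u_i=\mathbf W\mathbf y_i$. Both $\mathbf u_i$ and $\mathbf D\mathbf u_i$ are supported on $I_i^+$. The $\mathbf u_i$ are therefore orthogonal, have norm at most one, and satisfy $\langle\mathbf u_i,\mathbf D\mathbf u_j\rangle=Y_i1_{i=j}$.

Set $\mathbf z_i=(\mathbf P-\mathbf\Pi)\mathbf u_i$. By (6), $\|\mathbf z_i-\mathbf u_i\|\le2\eta$. Moreover, $\mathbf S\mathbf z_i=0$ and $\mathbf z_i\perp\mathcal E$. For $\mathbf e\in\mathcal E$ we obtain
$$\langle\mathbf z_i,\mathbf X\mathbf z_j\rangle=Y_i1_{i=j}+O(1/L),\qquad |\langle\mathbf e,\mathbf X\mathbf z_i\rangle|=O(\|\mathbf e\|/L).$$

For deterministic unit vectors $\mathbf e,\mathbf e'$, the variable $\langle\mathbf e,\mathbf Z\mathbf e'\rangle$ has variance $O(1)$ by the definition of $\kappa$. Since $\mathcal E$ has bounded dimension,
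$$\langle\mathbf e,(\mathbf S+\mathbf Z)\mathbf e\rangle\ge\big((1+\delta)\sqrt L-O_{\mathbb P}(1)\big)\|\mathbf e\|^2\qquad(\mathbf e\in\mathcal E). \tag{10}$$
If $K\ge1$, we are in case H, and the coefficient in (10) exceeds $Y_1$ w.h.p. Thus, for $\mathbf z=\mathbf e+\sum_{j\le i}c_j\mathbf z_j$,
$$\langle\mathbf z,\mathbf X\mathbf z\rangle\ge(Y_i-O(1/L))(\|\mathbf e\|^2+\|\mathbf c\|^2),\qquad \|\mathbf z\|^2\le(1+O(\eta))(\|\mathbf e\|^2+\|\mathbf c\|^2).$$
The first inequality also shows that these vectors form a space of dimension $K+i$. Hence, w.h.p.,
$$\lambda_{K+i}(\mathbf X)\ge Y_i-O(1/L)\qquad(i\le r). \tag{11}$$

The matrix $\mathbf S+\mathbf Z$ has the same law in both embeddings. Apply (9) at levels $x_1,\dots,x_r$, and use (11) for the opposite inequality. By (8), the joint distribution function in (4) is enclosed between two functions with the same continuous limit. This proves (4) for Gaussian noise. ∎

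### E. General noise

We may assume $2<\gamma\le3$. For Hermitian $\mathbf X$, let $\mathbf X^{[j]}$ be its additive action on the $j$-th exterior power. This depends linearly on $\mathbf X$, has norm at most $j\|\mathbf X\|$, and has as eigenvalues all sums of $j$ eigenvalues with distinct indices. Put $F_0=0$ and
$$F_j(\mathbf X)=L^{-2}\ln\operatorname{tr}\exp\big(L^2\mathbf X^{[j]}\big).$$
For fixed $j$ and matrices of dimension $O(m)$,
$$F_j(\mathbf X)=\lambda_1(\mathbf X)+\dots+\lambda_j(\mathbf X)+O(1/L). \tag{12}$$
Let $\varphi:\mathbb R^r\to\mathbb R$ be bounded with three bounded derivatives, and define
$$G(\mathbf n)=\varphi\left(\Big(\frac\tau{s^2}\big((F_{K+i}-F_{K+i-1})(\mathbf S+\mathbf Z)-\tau\big)\Big)_{i\le r}\right).$$

For Hermitian $\mathbf U,\mathbf V$, Duhamel's formula and Hölder's inequality for Schatten norms give
$$\Big|\frac{d^a}{dy^a}\operatorname{tr}e^{\mathbf U+y\mathbf V}\Big|\le\|\mathbf V\|^a\operatorname{tr}e^{\mathbf U+y\mathbf V}.$$
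Changing one noise sample by $z$ changes $\mathbf Z$ by a matrix of norm at most $2|z|/\kappa$. By the chain rule, the derivative of $G$ of order $a\le3$ in that direction is $O((L^2|z|/\kappa)^a)$, uniformly in $\mathbf n$ and $\mathbf S$. The remainder after the second-order Taylor polynomial is therefore
$$O\big(\min\{(L^2|z|/\kappa)^2,\ (L^2|z|/\kappa)^3\}\big)=O\big((L^2|z|/\kappa)^\gamma\big).$$

Replace the samples one at a time by Gaussian samples, expanding each time around zero. Their real and imaginary parts have matching joint moments up to order two, so the Taylor polynomials have equal expectations. The total change in $\mathbb E\,G$ is
$$O(mL^{2\gamma}\kappa^{-\gamma})=m^{1-\gamma/2+o(1)}\to0.$$
Together with (12), this transfers (4) to general noise.

Finally, (10) uses only second moments, and it gives the assertion about $\sigma_K(\hat{\mathbf B})$. This completes the proofs of Theorems II.1 and II.2. ∎

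## IV. Conclusions

Strong overlap changes the law that governs order selection. The largest noise singular values come from rare, nearly independent frequency intervals and follow Poisson statistics. This gives a sharp separation threshold for signal components, a calibrated estimator from one observation vector, and the Gumbel law conjectured for random Toeplitz matrices.

We have not found the lower-order terms of the centering constant or a useful rate of convergence. The law for block advances of order $\ln m$ and beyond, where the bulk of the spectrum reaches the edge, is also left open.

## References

[1] S. Semper, F. Römer, T. Hotz and G. Del Galdo, "Sparsity order estimation from a single compressed observation vector," arXiv:1706.05278, 2017.

[2] W. Liao and A. Fannjiang, "MUSIC for single-snapshot spectral estimation: Stability and super-resolution," arXiv:1404.1484, 2014.

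[3] I. M. Johnstone, "On the distribution of the largest eigenvalue in principal components analysis," *Ann. Statist.*, 2001.

[4] S. Kritchman and B. Nadler, "Non-parametric detection of the number of signals: Hypothesis testing and random matrix theory," *IEEE Trans. Signal Process.*, 2009.

[5] J. M. Hokanson, "A data-driven McMillan degree lower bound," *SIAM J. Sci. Comput.*, 2020.

[6] R. Albert and C. G. Galarza, "Model order estimation for a sum of complex exponentials," arXiv:2110.09616, 2021.

[7] W. Bryc, A. Dembo and T. Jiang, "Spectral measure of large random Hankel, Markov and Toeplitz matrices," *Ann. Probab.*, 2006.

[8] M. W. Meckes, "On the spectral norm of a random Toeplitz matrix," *Electron. Commun. Probab.*, 2007.

[9] A. Sen and B. Virág, "The top eigenvalue of the random Toeplitz matrix and the sine kernel," *Ann. Probab.*, 2013.

[10] A. M. Garsia, E. Rodemich and H. Rumsey, "On some extremal positive definite functions," *J. Math. Mech.*, 1969.

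[11] A. Onatski, preprint on the spectral norm of rectangular random Toeplitz and circulant matrices, 2025 (cited from memory).

[12] P. Loubaton, "On the almost sure location of the singular values of certain Gaussian block-Hankel large random matrices," *J. Theoret. Probab.*, 2016.

[13] R. A. Davis and T. Mikosch, "The maximum of the periodogram of a non-Gaussian sequence," *Ann. Probab.*, 1999.

[14] A. Bose, R. S. Hazra and K. Saha, "Poisson convergence of eigenvalues of circulant type matrices," *Extremes*, 2011.

[15] H. L. Cycon, R. G. Froese, W. Kirsch and B. Simon, *Schrödinger Operators*. Springer, 1987.

[16] M. R. Leadbetter, G. Lindgren and H. Rootzén, *Extremes and Related Properties of Random Sequences and Processes*. Springer, 1983.

[17] S. Chatterjee, "A simple invariance theorem," arXiv:math/0508213, 2005.

[18] A. Onatski, "Determining the number of factors from empirical distribution of eigenvalues," *Rev. Econ. Stat.*, 2010.

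[19] A. Ehrhard, "Symétrisation dans l'espace de Gauss," *Math. Scand.*, 1983.

[20] M. A. Lifshits, *Gaussian Random Functions*. Kluwer, 1995.

[21] J. A. Tropp, "An introduction to matrix concentration inequalities," *Found. Trends Mach. Learn.*, 2015.
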